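# Polynomial-time Estimation for Identifiable Matrix Time Series CP-factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the loadings of a CP-factor model for matrix time series can be computed efficiently whenever they are identifiable. The autocovariances of a model with $d$ factors form a 3-way tensor with three factor matrices. Suppose that two of these matrices have at most $k$ small singular values each. We give a noise-tolerant procedure that estimates $d$ and the loadings in polynomial time, with an exponent depending on $k$ but not on $d$. Its only other structural assumption is identifiability in quantitative form. It needs no genericity, incoherence, eigengap or Kruskal-type condition, and it covers singular points of the model. The main tool is a generalized eigenequation with matrix-valued eigenvalues, whose solution space is forced by identifiability to have bounded dimension. Some restriction on $k$ is unavoidable: when $k$ may be as large as $d^{\eta}$ for a fixed $\eta>0$, recovering identifiable and well-conditioned loadings from the exact autocovariances is NP-hard under randomized reductions.

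## 1 Introduction

Panels of returns, trade flows and traffic counts are naturally recorded as a sequence of $p\times q$ matrices $Y_t$. The canonical polyadic (CP) factor model describes such a sequence by
$$Y_t=A\,\mathrm{diag}(x_t)\,B^\top+\varepsilon_t, \tag{1}$$
where $x_t$ is a latent $d$-dimensional series, $\varepsilon_t$ is white noise, and the loading matrices $A=(a_1,\ldots,a_d)$ and $B=(b_1,\ldots,b_d)$ have unit columns. Its attraction is that the individual loadings, and not just their spans, can be identifiable. This raises the question of whether identifiable loadings can also be computed.

Existing estimators with computational guarantees assume more than identifiability. Chang et al. (2023) and Han et al. (2024) take $A$ and $B$ to have full column rank. Chang et al. (2024), building on De Lathauwer (2006), allow rank-deficient loadings. They require the autocovariances to have rank $d$, and a matrix $\Omega$ of polarized $2\times2$ minors to have rank $d(d-1)/2$. Ye and Yau (2026) characterize identifiability for nondegenerate factors and show that the condition on $\Omega$ is not necessary; see also Jiang and Sidiropoulos (2004). Their quasi-likelihood estimator is consistent on their whole identifiable space, but it maximizes a non-concave function by local search from several starting points. Exhaustive search takes time exponential in $d^2$ (Bhaskara et al., 2014).

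The same gap appears in tensor decomposition. Generalized eigenanalysis works when two of the three factor matrices have full column rank (Leurgans et al., 1993). Beyond this case, efficient algorithms rely on particular sufficient conditions for uniqueness. These include rank conditions on lifted matrices (Domanov and De Lathauwer, 2017), symmetry with nearly full Kruskal rank (Chen and Rademacher, 2022), genericity (Koiran, 2024; Kothari et al., 2024), and the conditions of Kruskal (1977) and Lovitz and Petrov (2023), for which Sivan (2026) gives an algorithm in the algebraic model.

In this paper we show that no such condition is needed when the rank deficiency is bounded. Suppose two of the three factor matrices are within $k$ of full column rank, while the third is arbitrary. Theorem 1 recovers any identifiable decomposition from an input with sufficiently small error $\delta$, in time $\delta^{-O(k^4)}$ times a polynomial in the dimensions. The admissible error is inverse polynomial in $d$ and in the strength of identification. Theorem 2 applies this to model (1), with $d$ unknown and possibly diverging. Theorem 3 shows that no efficient method covers all identifiable models unless NP = RP.

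The key idea is to replace the scalar eigenvalues of generalized eigenanalysis by small matrices, which can be enumerated. For the correct matrices, a few loading vectors solve a linear system. If that system had many independent solutions, some combination of them would deform the whole decomposition without changing the tensor. Identifiability rules this out, so the solution space can be searched. Once a few factors are found and subtracted, the remaining problem has full rank.

Several ingredients have precedents. The link between decompositions and commuting matrices is due to Strassen (1983) and was made algorithmic by Koiran (2024). Removing a few terms by search before an eigenanalysis is the strategy of Chen and Rademacher (2022). Matrix-valued eigenvalues appear in the theory of invariant pairs (Betcke and Kressner, 2011), and random compression of a CP model in Sidiropoulos and Kyrillidis (2012).

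Section 2 states the assumptions. Section 3 develops the eigenequations, and Section 4 turns them into an estimator. Section 5 gives its properties, and Section 6 treats unbounded deficiency. All proofs are in the supplementary material.

*Notation.* Write $[m]=\{1,\ldots,m\}$, and let $e_i$ be the $i$-th coordinate vector. We use $|\cdot|_2$, $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$ for the Euclidean, spectral and Frobenius norms. For a matrix $M$, let $\sigma_i(M)$ be its $i$-th largest singular value, $M^+$ its Moore–Penrose inverse, $\vec M$ its vectorization, and $M_I$ its columns indexed by $I$. The symbols $\circ$ and $\odot$ denote the outer and Khatri–Rao products, and $[X,X']=XX'-X'X$.

## 2 Preliminary

Let $Y_t$ be weakly stationary with mean zero. Following Chang et al. (2024), we assume that $d\le\min(p,q)$, that $\mathrm{rank}(B\odot A)=d$, and that $\varepsilon_t$ is uncorrelated with $x_s$ for $s\le t$. The covariance of $\varepsilon_t$ is unrestricted. Put $\Sigma(j)=\mathbb E(\vec Y_t\vec Y_{t-j}^\top)$ and fix $K\ge1$. Then
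$$\Sigma=\{\Sigma(1),\ldots,\Sigma(K)\}=(B\odot A)G^\top,$$
where the $\ell$-th column $g_\ell$ of $G$ stacks the vectors $\mathbb E(x_{t,\ell}\vec Y_{t-j})$ for $j\in[K]$. Write $g_\ell=\lambda_\ell c_\ell$ with $\lambda_\ell\ge0$ and $|c_\ell|_2=1$, and let $C=(c_1,\ldots,c_d)$. Rearranging $\Sigma$ gives the tensor
$$\mathcal T=\sum_{\ell=1}^d\mathcal T_\ell,\qquad \mathcal T_\ell=\lambda_\ell\,a_\ell\circ b_\ell\circ c_\ell. \tag{2}$$
Denote the ranks of $A,B,C$ by $d_1,d_2,d_3$. All three may be smaller than $d$. In particular, $d_3<d$ when some combination of the factors is uncorrelated with the past.

We call the model *identifiable* if every representation (1) with at most $d$ factors has the same set $\{\pm a_\ell b_\ell^\top\}$. We call (2) *unique* if its terms are nonzero and every expression of $\mathcal T$ as a sum of $d$ tensors of rank at most one is a permutation of (2).

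**Proposition 1.** *Let $K$ be large enough that the column space of $\Sigma$ contains that of every $\Sigma(j)$, $j\ge1$. Then the model is identifiable if and only if (2) is unique.*

Rescale the data so that $\lambda_\ell\le1$. Let $\Theta_d$ be the set of tuples $\theta'=(\mathcal T_1',\ldots,\mathcal T_d')$ of tensors with rank at most one and norm at most two. Write $\mathcal T(\theta')=\sum_\ell\mathcal T'_\ell$, let $\theta$ be the true tuple, and define
$$\mathscr D(\theta',\theta)=\min_{\pi}\max_{\ell\in[d]}\|\mathcal T'_{\pi(\ell)}-\mathcal T_\ell\|_{\rm F},$$
where $\pi$ ranges over permutations. Our conditions involve numbers $\kappa,\gamma\ge1$ and an integer $k\in[d]$.

**Condition 1.** (i) $\kappa^{-1}\le\lambda_\ell\le1$ for all $\ell$. (ii) At least two of $A,B,C$ have at most $k$ of their $d$ singular values below $\kappa^{-1}$.

**Condition 2.** For every $\theta'\in\Theta_d$, with $\epsilon=\|\mathcal T(\theta')-\mathcal T\|_{\rm F}$:

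(i) if $\rho=\max_\ell\|\mathcal T_\ell'-\mathcal T_\ell\|_{\rm F}\le\kappa^{-1}$, then $\rho\le\kappa\epsilon^{1/\gamma}$;

(ii) $\mathscr D(\theta',\theta)\le\kappa\epsilon^{1/\gamma}$.

Condition 1(ii) defines the *deficiency* $k$. The small singular values need not vanish, and they need not be separated from the others. Condition 2 only quantifies local and global identifiability, as the next result shows.

**Proposition 2.** *If (2) is unique, then Conditions 1(i) and 2 hold for some $(\kappa,\gamma)$. One may take $\gamma=1$ if, in addition, the tangent spaces to the manifold of rank-one tensors at $\mathcal T_1,\ldots,\mathcal T_d$ are linearly independent. This is so when $d_3=d$ and $\mathrm{rank}(\Omega)=d(d-1)/2$.*

Put $N=2d\kappa$. We write $x\preceq y$, or $y\succeq x$, if $x\le N^cy$ for a constant $c$ depending only on $\gamma$. The symbol $O^*(y)$ denotes an array whose norm is $\preceq y$.

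## 3 Identification by matrix eigenequations

### 3.1 A reduced model

Relabel $A,B,C$ as $U,V,W$, so that $U$ and $W$ satisfy Condition 1(ii). Their columns are $u_\ell,v_\ell,w_\ell$. In this section all three matrices are $d\times d$; Step 1 of Section 4 reduces the general case to this one.

Let $m=2k+4$, and let $\Xi$ be an $m\times d$ matrix with independent standard normal entries. Define
$$z_\ell=\Xi v_\ell,\qquad \bar u_\ell=\lambda_\ell z_{1,\ell}u_\ell,\qquad \bar v_\ell=v_\ell/z_{1,\ell},\qquad \zeta_\ell=\Xi\bar v_\ell,$$
and let $\bar U$ and $\bar V$ have columns $\bar u_\ell$ and $\bar v_\ell$. Contracting the second mode of $\mathcal T$ with the rows of $\Xi$ gives
$$T_a=\bar UD_aW^\top,\qquad D_a=\mathrm{diag}(\zeta_{a,1},\ldots,\zeta_{a,d}),\qquad a\in[m], \tag{3}$$
with $D_1=I_d$.

**Proposition 3.** *Let Conditions 1 and 2(i) hold. With probability at least $0.9$, the following two assertions hold.*

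*(i) $\|\Xi\|_2\preceq1$, $|z_{1,\ell}|\succeq1$ for all $\ell$, and $|\zeta_{2,i}-\zeta_{2,j}|\succeq1$ for all $i\ne j$.*

*(ii) $|\Xi y|_2\ge|y|_2/(8d)$ whenever $y$ is a linear combination of at most $k+2$ columns of $V$.*

In the rest of this section we assume Conditions 1 and 2(i) and work on this event.

### 3.2 A consequence of identifiability

For $\sigma\in(0,1/N]$, let $\mathcal E$ be the span of the right singular vectors of $W$ with singular values at least $\sigma$. Its codimension is at most $k$. Let $P$ be the orthogonal projector onto $\mathcal E$.

Consider matrices $R_a$ with $R_a=PR_a(I_d-P)$. They vanish on $\mathcal E$, so adding them to $D_a$ hardly changes (3). They also satisfy $R_aR_b=0$. Hence, if the matrices $D_a+sR_a$ commute to first order in $s$, they commute for every $s$. Diagonalizing them would then produce a second decomposition. The next result is the quantitative form of this argument.

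**Proposition 4.** *There is $c_0\ge1$, depending only on $\gamma$, such that the following holds for $\sigma=N^{-c_0}$. If $R_a=PR_a(I_d-P)$ for all $a\in[m]$, then*
$$\max_a\|R_a\|_2\preceq\max_a\big\|[D_2,R_a]-[D_a,R_2]\big\|_2 .$$

The bound is linear even when $\gamma>1$, which is why singular points of the model can be included. We fix $\sigma=N^{-c_0}$ from now on.

### 3.3 Matrix-valued eigenvalues

When $W$ has full rank, the loadings solve the generalized eigenequations $T_az=\zeta_{a,\ell}\,y$. Otherwise these equations may have no nonzero solution. We consider instead
$$T_aZ=YH_a,\qquad a\in[m], \tag{4}$$
where $H=(H_1,\ldots,H_m)$ consists of $h\times h$ matrices and the unknowns $Y,Z$ are $d\times h$. Let $\Phi_H(Y,Z)=(T_aZ-YH_a)_{a\in[m]}$ and $\nu=80k^4$.

**Proposition 5.** *Let $J\subset[d]$ with $1\le|J|\le2k$. There exist a set $I\supset J$ of size $h\le(m+2)k$ and an $h\times h$ orthogonal projector $\Gamma$ such that, with $H_a=\mathrm{diag}(\zeta_{a,\ell}:\ell\in I)\,\Gamma$, the following two assertions hold.*

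*(i) System (4) has a solution with $Y=\bar U_I$ and $\|Z\|_2\preceq1$.*

*(ii) All but at most $\nu$ of the $2dh$ singular values of $\Phi_H$ are $\succeq1$.*

Thus $H$ is described by $O(k^4)$ numbers. Given $H$, the loadings indexed by $J$ are described by $O(k^4)$ further numbers. Neither count depends on $d$.

## 4 Estimation

The inputs are an estimate $\hat{\mathcal T}$ of $\mathcal T$, the integers $d$ and $k$, and a tolerance $\delta\le1/2$. Let $\mathbb G=\delta\mathbb Z\cap[-\delta^{-1},\delta^{-1}]$ and $j_0=\min(2k,d)$. Carry out the following steps for each of the three choices of the second mode. Discard any candidate for which an operation is undefined or an eigenvalue is not real.

*Step 1 (compression).* For $i\in[3]$, let $P_i$ contain the $d$ leading left singular vectors of the mode-$i$ unfolding of $\hat{\mathcal T}$. Multiply mode $i$ by $P_i^\top$, which gives a $d\times d\times d$ tensor.

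*Step 2 (slices).* Draw $\Xi$ and form the slices $\hat T_1,\ldots,\hat T_m$ of the compressed tensor as in (3).

*Step 3 (eigenequations).* Consider every $h$ with $j_0\le h\le(m+2)k$, and every choice of $\hat\xi_1,\ldots,\hat\xi_m\in\mathbb G^h$ and $\hat\Gamma\in\mathbb G^{h\times h}$. Compute orthonormal right singular vectors for the $\min(\nu,2dh)$ smallest singular values of
$$(Y,Z)\mapsto\{\hat T_aZ-Y\,\mathrm{diag}(\hat\xi_a)\hat\Gamma\}_{a\in[m]}.$$
For every combination $(Y,Z)$ of these vectors with coefficients in $\mathbb G$, normalize the first $j_0$ columns of $Y$ and add this tuple to a list $\mathcal U$. Build a list $\mathcal W$ in the same way from the transposed slices.

*Step 4 (deflation).* For every $(\hat u_\ell)\in\mathcal U$, $(\hat w_\ell)\in\mathcal W$ and $(\hat\mu_{a,\ell})\in\mathbb G^{2\times j_0}$, put
$$\hat F_a=\hat T_a-\sum_{\ell=1}^{j_0}\hat\mu_{a,\ell}\,\hat u_\ell\hat w_\ell^\top,\qquad a=1,2.$$
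Let $L_1\hat DL_2^\top$ be the rank-$(d-j_0)$ truncated singular value decomposition of $\hat F_1$. Let $\hat X$ contain the eigenvectors of $L_1^\top\hat F_2L_2\hat D^{-1}$. Complete $\hat U$ and $\hat W$ with the normalized columns of $L_1\hat X$ and $L_2\hat D(\hat X^{-1})^\top$, respectively. Given $\hat U$ and $\hat W$, fit the remaining factor matrix to the compressed tensor by least squares.

*Step 5 (refinement).* Map the three factor matrices back by $P_1,P_2,P_3$ and collect their entries in a vector $\beta$. Let $f(\beta)$ be the tensor they generate. Replace $\beta$ by $\beta+\Delta$, where $\Delta$ minimizes the quadratic function
$$\|\hat{\mathcal T}-f(\beta)-\nabla f(\beta)\Delta\|_{\rm F}^2+\delta^{2/3}|\Delta|_2^2. \tag{5}$$

The estimator $\hat\theta$ is the refined candidate in $\Theta_d$ with the smallest residual $\|\hat{\mathcal T}-\mathcal T(\hat\theta)\|_{\rm F}$. The loadings $\hat a_\ell$ and $\hat b_\ell$ are read from its terms. We count real arithmetic operations, and treat singular value and eigenvalue decompositions as exact operations of polynomial cost.

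## 5 Theoretical properties

Our main result holds for any tensor of the form (2) whose dimensions $n_1,n_2,n_3$ are at least $d$. Smaller tensors may first be padded with zeros. The error $\hat{\mathcal T}-\mathcal T$ is arbitrary apart from its size.

**Theorem 1.** *Let Conditions 1 and 2(i) hold. There is a constant $c$, depending only on $\gamma$, with the following property. If*
$$\|\hat{\mathcal T}-\mathcal T\|_{\rm F}\le\delta\le(2d\kappa)^{-c},$$
*then, with probability at least $0.9$ over $\Xi$,*
$$\|\hat{\mathcal T}-\mathcal T(\hat\theta)\|_{\rm F}\le\|\hat{\mathcal T}-\mathcal T\|_{\rm F}+\delta^{5/4}. \tag{6}$$
*If Condition 2(ii) also holds, then on the same event*
$$\mathscr D(\hat\theta,\theta)\le\kappa\big(2\|\hat{\mathcal T}-\mathcal T\|_{\rm F}+\delta^{5/4}\big)^{1/\gamma}.$$
*The procedure uses $(n_1n_2n_3)^{O(1)}\delta^{-O(k^4)}$ operations, with absolute constants in the exponents.*

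We now return to observations $Y_1,\ldots,Y_n$. The quantities $p,q,d,\kappa$ may diverge with $n$, while $K$ and $\gamma$ are fixed.

**Condition 3.** There are estimators $\tilde\Sigma(j)$ with $\max_{j\in[K]}\|\tilde\Sigma(j)-\Sigma(j)\|_2=O_{\rm p}(\Pi_n)$, where $\Pi_n\ge n^{-1/2}$.

For example, Lemma B2 of Chang et al. (2024) gives Condition 3 for thresholded sample autocovariances under their Conditions 4 and 5 on tails, mixing and sparsity, when $\log(pq)$ is below a suitable power of $n$. In their notation the rate is $\Pi_{2,n}=(s_3s_4)^{1/2}\{n^{-1}\log(pq)\}^{(1-\iota)/2}$.

Let $\bar d\le\min(p,q)$ be an upper bound on $d$, and put $r_n=\bar d^{1/2}\Pi_n$ and $\delta=r_n^{4/5}$. Obtain $\hat{\mathcal T}$ from the best rank-$\bar d$ approximation of $\{\tilde\Sigma(1),\ldots,\tilde\Sigma(K)\}$. For $d'=1,\ldots,\bar d$, run the procedure $\lceil\log n\rceil$ times with order $d'$ and deficiency $\min(k,d')$, keeping the best fit. Let $\hat d$ be the first order whose residual is at most $2\delta$.

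**Theorem 2.** *Let Conditions 1–3 hold. Suppose $r_n\to0$ and $r_n\le(2d\kappa)^{-c}$ for a sufficiently large $c$ depending only on $\gamma$. Then $\mathbb P(\hat d=d)\to1$ and, after a permutation and sign changes,*
$$\max_{\ell\in[d]}\big(|\hat a_\ell-a_\ell|_2+|\hat b_\ell-b_\ell|_2\big)=O_{\rm p}\big(\kappa^2r_n^{1/\gamma}\big).$$
*Given the matrices $\tilde\Sigma(j)$, the cost is $(pq)^{O(1)}n^{O(k^4)}$ operations.*

The exponent $1/\gamma$ comes from the model. Define its modulus of identification by
$$\omega(\epsilon)=\max\{\mathscr D(\theta',\theta):\theta'\in\Theta_d,\ \|\mathcal T(\theta')-\mathcal T\|_{\rm F}\le\epsilon\}.$$
By (6), the error of $\hat\theta$ is at most $\omega(2\|\hat{\mathcal T}-\mathcal T\|_{\rm F}+\delta^{5/4})$. For a lower bound, take $K=1$. Every tuple with $\|\Sigma\|_2\le1/2$ is realized by the stationary Gaussian process
$$\vec Y_t=\Sigma\vec Y_{t-1}+\vec\varepsilon_t,\qquad\vec\varepsilon_t\sim\mathcal N(0,I_{pq}-\Sigma\Sigma^\top)\ \text{independently}, \tag{7}$$
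which has the form (1) with $x_t=G^\top\vec Y_{t-1}$.

**Proposition 6.** *Consider (7) with $\|\Sigma\|_2\le1/4$, and let $\epsilon_n=1/(4\sqrt n)$. There is $\theta'\in\Theta_d$ with $\|\mathcal T(\theta')-\mathcal T\|_{\rm F}\le\epsilon_n$ such that every estimator has $\mathscr D$-error at least $\omega(\epsilon_n)/2$ with probability at least $3/8$ under $\theta$ or under $\theta'$.*

For a fixed identifiable model, $\omega$ is semialgebraic and hence behaves like a power of $\epsilon$ near zero. The two bounds then have the same order in $n$.

**Remark 1.** Compared with Chang et al. (2024), Theorem 2 allows $d$ to diverge and $d_3$ to be smaller than $d$. It needs no condition on $\Omega$ and no auxiliary scalar series. It also estimates $d$ when $d$ exceeds the rank of every unfolding of $\mathcal T$. For bounded $\bar d$ and $\kappa$, and $\gamma=1$, its rate is $\Pi_{2,n}$, which is no larger than theirs. Their method is far cheaper when it applies, and it tolerates large $k$ if $\Omega$ has the required rank.

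**Remark 2.** The conditions of Kruskal (1977) and Lovitz and Petrov (2023) imply $d_1+d_2+d_3\ge2d+2$. Theorem 1 needs no such inequality, and it places no restriction on the Kruskal ranks beyond what identifiability implies. For example, it applies with $k=1$ to every identifiable model with $d_1=d_3=d-1$ and $d_2=3$. None of these models is covered by Chang et al. (2024) or Sivan (2026), and the algorithm of Koiran (2024) needs four slices.

**Remark 3.** These are results about computational complexity. The grids in Section 4 are too large for practical use. We do not claim that the exponent $k^4$, the constant $c$, or the high-dimensional pilot rate $\Pi_n$ is optimal.

## 6 Unbounded deficiency

Computing tensor rank is NP-hard (Håstad, 1990). The next result shows that hardness persists when the order is known, the model is identifiable and well conditioned, and $d_3=d$.

**Theorem 3.** *Fix $\eta\in(0,1)$. There is an absolute constant $c$ such that the following two assertions hold.*

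*(i) Consider the models (7) with rational $\mathcal T$, $p=q=d+1$ and $\sigma_d(C)\ge d^{-c}$ that satisfy Conditions 1 and 2 with $k\le d^\eta$, $\gamma=1$ and $\kappa=d^c$. Suppose a randomized polynomial-time Turing machine, given $\mathcal T$ exactly, returns the columns of $A$ within distance $1/d$, up to order and signs, with probability at least $2/3$. Then $\mathrm{NP}=\mathrm{RP}$.*

*(ii) It is coNP-hard to decide whether given rational matrices $A,B,G$, with unnormalized columns and $\mathrm{rank}(G)=d$, define an identifiable model.*

By (ii), unless P = NP, no criterion that can be checked in polynomial time is both necessary and sufficient for identifiability.

---

# Supplementary Material

We use three lemmas, which are proved in Section D.

**Lemma 1.** *Under Conditions 1(i) and 2(i), the Khatri–Rao product of any two of $U,V,W$ has $d$-th singular value $\succeq1$. Also $|v_i\pm v_j|_2\succeq1$ for $i\ne j$.*

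**Lemma 2.** *A matrix $M$ of rank $r$ with $d$ columns can be written as $M=M_I\Lambda$, where $|I|=r$ and all entries of $\Lambda$ lie in $[-1,1]$. The vectors $y^{(j)}=e_j-\sum_{\ell\in I}\Lambda_{\ell,j}e_\ell$, $j\notin I$, lie in $\ker M$. Every $y\in\ker M$ equals $\sum_{j\notin I}y_jy^{(j)}$.*

**Lemma 3.** *Let $D$ be a real diagonal matrix of size at most $d$ whose diagonal entries differ pairwise by at least $g$. Let $E$ be real with $\|E\|_2\le\epsilon\le g/(8d)$. Then $D+E=SD'S^{-1}$ for real matrices $S$ and $D'$, where $D'$ is diagonal, $\|D'-D\|_2\le\epsilon$, $S^{-1}$ has unit diagonal, and $\|S^{-1}-I\|_2\le4\sqrt d\,\epsilon/g$.*

## A Proofs of Propositions 1–6

### A.1 Proof of Proposition 1

Every representation (1) gives a decomposition (2). Conversely, suppose $\Sigma=(B'\odot A')G'^\top$. A vector $y$ orthogonal to the columns of $B'\odot A'$ satisfies $y^\top\Sigma(j)=0$ for all $j\ge1$. Hence the best linear predictor $\vec Y_t^*$ of $\vec Y_t$ from its past lies in the column space of $B'\odot A'$. Put $x_t'=(B'\odot A')^+\vec Y_t^*$ and $\varepsilon_t'=Y_t-Y_t^*$. The innovations $\varepsilon'_t$ are white and are uncorrelated with $x_s'$ for $s\le t$. So $(A',B')$ are the loadings of a representation (1).

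Uniqueness of (2) therefore implies identifiability. If the model is identifiable, no $g_\ell$ vanishes, since that factor could be dropped. Every decomposition with $d$ terms then has the same matrices $\pm a_\ell b_\ell^\top$, and their linear independence determines the terms. $\Box$

### A.2 Proof of Proposition 2

The Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7) states the following. If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set, and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^\gamma\le c|f_1|$ for some $c$ and some integer $\gamma\ge1$. Apply it on $\Theta_d$ with $f_1=\|\mathcal T(\theta')-\mathcal T\|_{\rm F}$ and $f_2=\mathscr D(\theta',\theta)$. This gives Condition 2(ii). Enlarge $\kappa$ until $\kappa^{-1}\le\min_\ell\lambda_\ell$ and $2\kappa^{-1}<\min_{i\ne j}\|\mathcal T_i-\mathcal T_j\|_{\rm F}$. Then $\rho=\mathscr D(\theta',\theta)$ whenever $\rho\le\kappa^{-1}$, which gives Condition 2(i).

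If the tangent spaces are independent, $\theta'\mapsto\mathcal T(\theta')$ is an immersion at $\theta$. Hence $f_2\le cf_1$ near the permutations of $\theta$. Elsewhere $f_1$ is bounded away from zero by compactness. So $\gamma=1$ is admissible.

For the last assertion, put $M_\ell=a_\ell b_\ell^\top$. Suppose that tangent vectors $\dot M_\ell\circ g_\ell+M_\ell\circ\dot g_\ell$ sum to zero, where $\dot M_\ell$ is tangent to the rank-one matrices at $M_\ell$. Since $G$ has rank $d$, we have $\dot M_\ell=\sum_jx_{\ell,j}M_j$ for some coefficients $x_{\ell,j}$. Let $\Psi$ be the polarization of the $2\times2$ minors. Tangency gives
$$0=\Psi(M_\ell,\dot M_\ell)=\sum_{j\ne\ell}x_{\ell,j}\Psi(M_\ell,M_j).$$
By Proposition 4(ii) of Chang et al. (2024), the rank condition on $\Omega$ says that the $\Psi(M_i,M_j)$, $i<j$, are linearly independent. Thus $\dot M_\ell$ is a multiple of $M_\ell$. As the $M_\ell$ are independent, every tangent vector vanishes. $\Box$

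### A.3 Proof of Proposition 3

Each of the events $\|\Xi\|_{\rm F}^2\le100md$ and $\min_\ell|z_{1,\ell}|\ge1/(100d)$ has probability at least $0.99$. Given the first row of $\Xi$, the variable $z_{1,j}z_{2,i}-z_{1,i}z_{2,j}$ is centered normal with standard deviation $|z_{1,j}v_i-z_{1,i}v_j|_2$. On the second event this is $\succeq1$ by Lemma 1. With probability at least $0.99$, each such variable exceeds $1/(100d^2)$ times its standard deviation in absolute value. This gives (i).

Proposition A.3 of Halko et al. (2011) implies that a $2s\times s$ standard Gaussian matrix with $s\ge2$ satisfies
$$\mathbb P(\sigma_s\le x)\le\Big(\frac{e\sqrt{2s}}{s+1}\,x\Big)^{s+1}\le(2x)^{s+1}.$$
Deleting columns does not decrease the least singular value. Take $s=k+2$ and $x=1/(8d)$. There are at most $d^s$ subspaces to consider, so (ii) fails with probability at most $d^s(4d)^{-s-1}<0.01$. $\Box$

### A.4 Proof of Proposition 4

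Normalize so that $\max_a\|R_a\|_2=1$, and let $\tau=\max_a\|[D_2,R_a]-[D_a,R_2]\|_2$. We must show $\tau\succeq1$, so we may assume $\tau\le1$. Until the last paragraph, $\sigma\in(0,1/N]$ is arbitrary and no implied constant depends on it. We have $\|W-WP\|_2\le\sigma\le1/2$, $|We_i|_2=1$ and $\|W\|_2\le\sqrt d$. Therefore
$$|Pe_i|_2\ge1/(2\sqrt d),\qquad i\in[d]. \tag{S.1}$$
Let $s=N^{-c_1}$, where $c_1\ge1$ depends only on $\gamma$ and is large enough for the estimates below. Put $\epsilon=s\tau+\sigma\le1$.

*Step 1: an almost commuting family.* Let $X_a=D_a+sR_a$. Since $R_aR_b=0$, we have $\|[X_2,X_a]\|_2\le s\tau$. By Lemma 3 and Proposition 3(i), $X_2=SD_2'S^{-1}$, where $S^{\pm1}=I_d+O^*(s)$, $S^{-1}$ has unit diagonal, and the diagonal entries of $D_2'$ have gaps $\succeq1$. The $(i,j)$ entry of $[D_2',S^{-1}X_aS]$ is the corresponding entry of $S^{-1}X_aS$ times such a gap. Hence
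$$S^{-1}X_aS=D_a'+O^*(s\tau) \tag{S.2}$$
for diagonal matrices $D_a'$. Since $X_aP=D_aP$, it follows that
$$S^{-1}D_aP=D_a'S^{-1}P+O^*(s\tau). \tag{S.3}$$

*Step 2: removing the random projection.* Let $x_i^\top$ be the $i$-th row of $S^{-1}$, and put $\mathcal E_i=\mathcal E\cap x_i^\perp$. The $a$-th coordinate of $\Xi\bar V\mathrm{diag}(x_i)y$ is $x_i^\top D_ay$. By (S.3),
$$|\Xi\bar V\mathrm{diag}(x_i)y|_2\preceq s\tau|y|_2,\qquad y\in\mathcal E_i .$$
The codimension of $\mathcal E_i$ is at most $k+1$. Lemma 2, applied to a matrix with kernel $\mathcal E_i$, gives basis vectors $y^{(j)}$ with at most $k+2$ nonzero entries, all in $[-1,1]$. Proposition 3(ii) applies to each vector $\bar V\mathrm{diag}(x_i)y^{(j)}$. Expanding $y$ in this basis gives
$$|\bar V\mathrm{diag}(x_i)y|_2\preceq s\tau|y|_2,\qquad y\in\mathcal E_i. \tag{S.4}$$

*Step 3: a competing decomposition.* By (S.1), $|Px_i|_2\succeq1$. Define
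$$u_i'=\bar USe_i,\qquad v_i'=\frac{\bar V\mathrm{diag}(x_i)Px_i}{|Px_i|_2^2},\qquad w_i'=Wx_i .$$
These formulas give $\bar u_i,\bar v_i,w_i$ when $S=I_d$. So the three vectors differ from $\bar u_i,\bar v_i,w_i$ by $O^*(s)$. The space $\mathcal E$ is the orthogonal sum of $\mathcal E_i$ and the line through $Px_i$. Thus (S.4) gives $\bar V\mathrm{diag}(x_i)P=v_i'x_i^\top P+O^*(s\tau)$. Multiplying on the right by $W^\top$, we obtain
$$\bar V\mathrm{diag}(x_i)W^\top=v_i'w_i'^\top+O^*(\epsilon). \tag{S.5}$$
Since $\sum_iu_i'x_i^\top=\bar U$, we have $\mathcal T=\sum_iu_i'\circ\{\bar V\mathrm{diag}(x_i)W^\top\}$. Hence the terms $\mathcal T_i'=u_i'\circ v_i'\circ w_i'$ sum to $\mathcal T+O^*(\epsilon)$. For large $c_1$ they are within $\kappa^{-1}$ of the true terms, and in particular have norm at most two. Condition 2(i) yields
$$\max_i\|\mathcal T_i'-\mathcal T_i\|_{\rm F}\preceq\epsilon^{1/\gamma}. \tag{S.6}$$

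*Step 4: the deformation must be small.* Contract $\mathcal T_i'-\mathcal T_i$ with $u_i'/|u_i'|_2^2$, noting that $|u_i'|_2\succeq1$. By (S.5) and (S.6), there is a scalar $\mu_i$ with
$$\bar V\mathrm{diag}(x_i-\mu_ie_i)W^\top=O^*(\epsilon^{1/\gamma}).$$
Lemma 1 gives $x_i-\mu_ie_i=O^*(\epsilon^{1/\gamma})$. As $S^{-1}$ has unit diagonal, $S^{\pm1}=I_d+O^*(\epsilon^{1/\gamma})$. Then (S.2) gives
$$sR_a=D_a'-D_a+O^*(\epsilon^{1/\gamma}).$$
Multiply on the right by $P$, which annihilates the left side. By (S.1), the diagonal matrix $D_a'-D_a$ is $O^*(\epsilon^{1/\gamma})$. Therefore $s=\max_a\|sR_a\|_2\preceq\epsilon^{1/\gamma}$.

We have shown that $s\tau+\sigma\ge N^{-c_2}$ for some $c_2\ge0$ depending only on $\gamma$. Taking $c_0=c_2+1$ and $\sigma=N^{-c_0}$ gives $\tau\ge N^{-c_2}/2$. $\Box$

### A.5 Proof of Proposition 5

Let the rows of $Q$ be an orthonormal basis of $\mathcal E^\perp$. There are at most $k$ rows; if there are none, all terms below that involve $Q$ are absent. Stack $QD_1,\ldots,QD_m$ into a matrix of rank at most $mk$. Apply Lemma 2 and enlarge the resulting index set by $J$. This gives $I\supset J$ of size $h\le(m+2)k$, which we order with $J$ first. It also gives an $h\times d$ matrix $\Lambda$ with entries in $[-1,1]$ such that
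$$QD_a=Q_ID_{a,I}\Lambda,\qquad a\in[m], \tag{S.7}$$
where $D_{a,I}=\mathrm{diag}(\zeta_{a,\ell}:\ell\in I)$. For $a=1$ this reads $Q=Q_I\Lambda$. So $Q_I$ has full row rank and $\|Q_I^+\|_2\le d$. Put $\Gamma=I_h-Q_I^+Q_I$.

*Proof of (i).* Let $E_I$ contain the columns of $I_d$ indexed by $I$. Since $QE_I\Gamma=Q_I\Gamma=0$, the columns of $E_I\Gamma$ lie in $\mathcal E$. Hence $W^\top Z=E_I\Gamma$ for some $Z$ with $\|Z\|_2\le\sigma^{-1}$. Then $T_aZ=\bar UD_aE_I\Gamma=\bar U_IH_a$.

*Proof of (ii).* By Condition 1 and Proposition 3(i), there is a subspace $\mathcal F$ of codimension $k$ on which $|\bar Uy|_2\succeq|y|_2$. Impose the following linear constraints on $(Y,Z)$, in order.

1. The columns of $Y$ lie in $\bar U\mathcal F$. Thus $Y=\bar U\tilde Y$ for a unique $\tilde Y$ with columns in $\mathcal F$.
2. The columns of $Z$ lie in $W\mathcal E$. Thus $\tilde Z=W^\top Z$ satisfies $\|Z\|_{\rm F}\preceq\|\tilde Z\|_{\rm F}$.
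3. The columns of $D_a\tilde Z$ lie in $\mathcal F$ for all $a$.
4. $Q\Delta_a=0$ for all $a$, where $\Delta_a=\mathcal D_a(\tilde Y)Q_I^+$ and $\mathcal D_a(M)=D_aM-MD_{a,I}$.
5. $\tilde Y_{\ell,\ell}=0$ for $\ell\in I$, where the columns of $\tilde Y$ are indexed by $I$.

As $m\le6k$ and $h\le8k^2$, the number of scalar constraints is at most $2kh+mkh+mk^2+h\le\nu$. By the min–max characterization of singular values, it suffices to show that they imply $(Y,Z)=O^*(\tau)$, where $\tau=\|\Phi_H(Y,Z)\|_{\rm F}$.

We have $T_aZ-YH_a=\bar U(D_a\tilde Z-\tilde YH_a)$, and the matrix in parentheses has its columns in $\mathcal F$. Thus $D_a\tilde Z=\tilde YD_{a,I}\Gamma+O^*(\tau)$. Taking $a=1$ gives $\tilde Z=\tilde Y\Gamma+O^*(\tau)$. Substituting this back gives $\mathcal D_a(\tilde Y)\Gamma=O^*(\tau)$, that is,
$$\mathcal D_a(\tilde Y)=\Delta_aQ_I+O^*(\tau). \tag{S.8}$$

Put $R_a=\Delta_aQ$. By the fourth constraint, $R_a=PR_a(I_d-P)$. By (S.7), $[D_b,R_a]=\mathcal D_b(\Delta_aQ_I)\Lambda$ for all $a,b$. The maps $\mathcal D_a$ commute with each other, so (S.8) gives
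$$[D_2,R_a]-[D_a,R_2]=\{\mathcal D_2\mathcal D_a(\tilde Y)-\mathcal D_a\mathcal D_2(\tilde Y)\}\Lambda+O^*(\tau)=O^*(\tau).$$
Proposition 4 yields $\|\Delta_a\|_2=\|R_a\|_2\preceq\tau$. Hence $\mathcal D_2(\tilde Y)=O^*(\tau)$ by (S.8).

The $(i,\ell)$ entry of $\mathcal D_2(\tilde Y)$ is $(\zeta_{2,i}-\zeta_{2,\ell})\tilde Y_{i,\ell}$. Proposition 3(i) and the fifth constraint now give $\tilde Y=O^*(\tau)$. Then $Y$, $\tilde Z$ and $Z$ are $O^*(\tau)$ as well. $\Box$

### A.6 Proof of Proposition 6

Let $\theta'$ attain $\omega(\epsilon_n)$, and let $\Sigma'$ be its autocovariance matrix. Then $\|\Sigma'\|_2\le1/2$, and both processes have variance $I_{pq}$. Their innovation covariances have eigenvalues in $[3/4,1]$ and differ by at most $\epsilon_n$ in Frobenius norm.

In the expected Kullback–Leibler divergence of one transition, the conditional means contribute at most $\frac12\cdot\frac43\epsilon_n^2$. The covariances contribute $\frac12\sum_i\{\mu_i-\log(1+\mu_i)\}$, where the $1+\mu_i$ are their relative eigenvalues. Here $\mu_i\ge-1/4$ and $\sum_i\mu_i^2\le\frac{16}9\epsilon_n^2$. Since $\mu-\log(1+\mu)\le\mu^2$ for $\mu\ge-1/4$, the total divergence is at most $2n\epsilon_n^2$.

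By Pinsker's inequality, the total variation distance is at most $1/4$. The open $\mathscr D$-balls of radius $\omega(\epsilon_n)/2$ around $\theta$ and $\theta'$ are disjoint. So the two error probabilities sum to at least $3/4$. $\Box$

## B Proofs of Theorems 1 and 2

### B.1 Proof of Theorem 1

We follow one candidate through the procedure, using the labelling of modes in Section 3.1. There are finitely many perturbation steps, and each is valid once $\delta\le N^{-c}$ with $c$ large enough.

*Step 1.* The mode-one unfolding $T_{(1)}=U\mathrm{diag}(\lambda)(W\odot V)^\top$ has rank at most $d$. By the Eckart–Young theorem, $\|(I-P_1P_1^\top)T_{(1)}\|_{\rm F}\le2\delta$. Lemma 1 then gives $(I-P_1P_1^\top)U=O^*(\delta)$.

Take a polar decomposition $P_1^\top U=O_1(U^\top P_1P_1^\top U)^{1/2}$, and put $U^\circ=O_1(U^\top U)^{1/2}$. For positive semidefinite matrices, $\|M^{1/2}-M'^{1/2}\|_2\le\|M-M'\|_2^{1/2}$. Hence
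$$U^\circ=P_1^\top U+O^*(\delta),\qquad P_1U^\circ=U+O^*(\delta). \tag{S.9}$$
The matrices $U^\circ$ and $U$ have the same Gram matrix, so an isometric embedding of $\mathbb R^d$ into $\mathbb R^{n_1}$ maps $U^\circ$ to $U$. Define $V^\circ$ and $W^\circ$ in the same way. The $d\times d\times d$ tensor with these factor matrices and weights $\lambda_\ell$ inherits Conditions 1 and 2(i). It does not depend on $\Xi$, and it differs from the compressed estimate by $O^*(\delta)$. In Steps 2–4 we work with this tensor and drop the superscript.

*Step 2.* Work on the event of Proposition 3. Then $\hat T_a=T_a+O^*(\delta)$.

*Step 3.* Let the rows of $M$ be the $d-k$ leading right singular vectors of $U$, so that $|Uy|_2\ge\kappa^{-1}|My|_2$. By Lemma 2, some $d-k$ columns of $M$ form a matrix with least singular value at least $1/d$. The same argument applies to $W$. So there is a set $J$ of size $j_0$ such that $U_{J^c}$ and $W_{J^c}$ have least singular values $\succeq1$.

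Take $I$, $H$ and the solution $(\bar U_I,Z)$ from Proposition 5. Some choice on the grid gives an operator $\hat\Phi=\Phi_H+O^*(\delta)$. By Weyl's inequality, all but $\nu$ of its singular values are $\succeq1$. Also $\hat\Phi(\bar U_I,Z)=O^*(\delta)$. Hence $(\bar U_I,Z)$ is within $O^*(\delta)$ of the span of the singular vectors computed in this step. Its norm is $\preceq1$, so it is within $O^*(\delta)$ of an enumerated combination.

Since $|\bar u_\ell|_2\succeq1$, the list $\mathcal U$ contains $U_J+O^*(\delta)$, up to column signs. Exchanging the roles of $U$ and $W$ shows that $\mathcal W$ contains $W_J+O^*(\delta)$, up to column signs.

*Step 4.* Suppose $J^c$ is not empty. Write $U_0=\bar U_{J^c}$ and $W_0=W_{J^c}$, and let $D_0$ be the corresponding block of $D_2$. Some choice of the $\hat\mu_{a,\ell}$ gives
$$\hat F_1=U_0W_0^\top+O^*(\delta),\qquad\hat F_2=U_0D_0W_0^\top+O^*(\delta).$$
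As in Step 1, $L_1L_1^\top U_0=U_0+O^*(\delta)$ and $L_2L_2^\top W_0=W_0+O^*(\delta)$. Thus $X=L_1^\top U_0$ and $X'=L_2^\top W_0$ have norms and inverse norms $\preceq1$. Moreover,
$$\hat D=XX'^\top+O^*(\delta),\qquad L_1^\top\hat F_2L_2\hat D^{-1}=XD_0X^{-1}+O^*(\delta).$$
By Lemma 3, the eigenvalues are real and distinct, and $\hat X=X+O^*(\delta)$ after ordering and scaling the columns. Since $\hat D$ is symmetric,
$$L_1\hat X=U_0+O^*(\delta),\qquad L_2\hat D(\hat X^{-1})^\top=W_0+O^*(\delta).$$
Whether or not $J^c$ is empty, $\hat U$ and $\hat W$ therefore have error $O^*(\delta)$, up to signs and a common permutation. By Lemma 1, least squares recovers $V\mathrm{diag}(\lambda)$ with error $O^*(\delta)$.

*Step 5.* By (S.9), there is $\Delta_*=O^*(\delta)$ with $f(\beta+\Delta_*)=\mathcal T$. As $f$ is trilinear,
$$f(\beta+\Delta)=f(\beta)+\nabla f(\beta)\Delta+O^*(|\Delta|_2^2)\qquad\text{for }|\Delta|_2\le1.$$
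At $\Delta_*$, the square root of (5) is therefore at most $\|\hat{\mathcal T}-\mathcal T\|_{\rm F}+O^*(\delta^{4/3})\le2\delta$. The same bound holds at the minimizer $\Delta$, so $|\Delta|_2\le2\delta^{2/3}$. It follows that
$$\|\hat{\mathcal T}-f(\beta+\Delta)\|_{\rm F}\le\|\hat{\mathcal T}-\mathcal T\|_{\rm F}+O^*(\delta^{4/3})\le\|\hat{\mathcal T}-\mathcal T\|_{\rm F}+\delta^{5/4}.$$
The refined terms are within $O^*(\delta^{2/3})$ of the true terms, so this candidate belongs to $\Theta_d$. This proves (6). The bound on $\mathscr D(\hat\theta,\theta)$ follows from the triangle inequality and Condition 2(ii).

Finally, $|\mathbb G|\le3\delta^{-2}$. Apart from the choice of mode and the two values of $h$, a candidate is specified by at most $2(mh_0+h_0^2+\nu)+2j_0=O(k^4)$ elements of $\mathbb G$, where $h_0=(m+2)k$. Each candidate is processed at polynomial cost. $\Box$

### B.2 Proof of Theorem 2

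Since $\Sigma$ has rank at most $\bar d$, truncation at most doubles the spectral error. The resulting error matrix has rank at most $2\bar d$. Hence $\|\hat{\mathcal T}-\mathcal T\|_{\rm F}=O_{\rm p}(r_n)$, which is at most $\delta$ with probability tending to one. Work on this event.

A fit with $d'<d$ terms, padded with zeros, is an element $\theta'\in\Theta_d$ with $\mathscr D(\theta',\theta)\ge\kappa^{-1}$. By Condition 2(ii), its residual is at least $\kappa^{-2\gamma}-\delta>2\delta$. For $d'=d$, Theorem 1 shows that the best run satisfies (6), except with probability at most $10^{-\lceil\log n\rceil}$. Its residual is then at most $2\delta$. Thus $\mathbb P(\hat d=d)\to1$ and $\mathscr D(\hat\theta,\theta)=O_{\rm p}(\kappa r_n^{1/\gamma})$.

Match the terms, and project the first mode of $\hat{\mathcal T}_\ell-\mathcal T_\ell$ onto $\hat a_\ell^\perp$. This gives $\lambda_\ell\sin\angle(\hat a_\ell,a_\ell)\le\mathscr D(\hat\theta,\theta)$. Hence $\min_\pm|\hat a_\ell\pm a_\ell|_2\le\sqrt2\,\kappa\,\mathscr D(\hat\theta,\theta)$, and likewise for $b_\ell$. The bound on the cost follows from $\delta\ge n^{-2/5}$. $\Box$

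## C Proof of Theorem 3

In this section $\preceq$, $\succeq$ and $O^*$ hide absolute powers of $d$.

*The source problem.* A clause is a triple of Boolean variables, with repetitions allowed. It is satisfied if exactly one of its three entries is true. The clauses $(z,x,s)$, $(z,y,s')$ and $(s,s',s'')$ force $z=\mathrm{NOR}(x,y)$ and determine $s,s',s''$. The clause $(z,s,s)$, with a new variable $s$, forces $z$ to be true and $s$ to be false. So any circuit can be converted into a system of clauses with the same number of solutions. By Valiant and Vazirani (1986), NP = RP if the solution of a uniquely solvable system can be found in randomized polynomial time.

*The construction.* Take a system of $r\ge2$ clauses and number the occurrences of variables $1,\ldots,3r$. Encode an assignment by $z=(z_0,\ldots,z_{3r})^\top$, where $z_0=1$, and $z_i=1$ or $-1$ according as occurrence $i$ is true or false. Let $\mathcal L$ be the space of symmetric matrices $Z$ such that

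- $Z_{ij}=Z_{00}$ whenever $i,j\ge1$ are occurrences of the same variable, including $i=j$;
- $Z_{0i}+Z_{0j}+Z_{0l}=-Z_{00}$ for every clause with occurrences $i,j,l$.

A sign vector $z$ with $z_0=1$ encodes a solution if and only if $zz^\top\in\mathcal L$.

The subspace of $\mathcal L$ defined by $Z_{00}=0$ has a basis $\alpha_s\beta_s^\top+\beta_s\alpha_s^\top$, $s\in[m_1]$. Here $(\alpha_s,\beta_s)$ runs over the pairs $(e_i,e_j)$ for occurrences $i<j$ of different variables, and the pairs $(e_0,e_i-e_j)$ and $(e_0,e_i-e_l)$ for each clause. The supports of $\alpha_s$ and $\beta_s$ are disjoint, and together they miss at least one coordinate. Fix $Z^\circ\in\mathcal L$ with $Z^\circ_{00}=1$ and entries in $\{0,\pm1\}$.

Let $m_2=\lceil(4m_1+1)^{1/\eta}\rceil$ and $d=4m_1+m_2+1$. Add new coordinate vectors $f_s$ for $s\in[m_1+m_2]$, and put $\alpha_s=\beta_s=0$ for $s>m_1$. As $m_1\ge2r$, at most $d$ coordinates are in use. Pad with zero coordinates to dimension $d+1$.

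There are $d-1$ distinct vectors $y=f_s\pm\alpha_s\pm\beta_s$. Let $\mathcal S$ be the span of their squares $yy^\top$ and of $Z^\circ$. For $s\le m_1$, the four signed averages of the four squares are
$$f_sf_s^\top+\alpha_s\alpha_s^\top+\beta_s\beta_s^\top,\quad f_s\alpha_s^\top+\alpha_sf_s^\top,\quad f_s\beta_s^\top+\beta_sf_s^\top,\quad\alpha_s\beta_s^\top+\beta_s\alpha_s^\top. \tag{S.10}$$
The coefficients of an element of $\mathcal S$ can be read successively from its rows indexed by the $f_s$, its $(0,0)$ entry, and its remaining entries. So the $d$ spanning matrices, vectorized, have least singular value $\succeq1$. Use them as the first $d$ slices of $\mathcal T$, set the other slices to zero, and scale $\mathcal T$ by a fixed negative power of $d$.

If $z^*$ encodes a solution, then $z^*z^{*\top}-Z^\circ$ is a combination of the last matrices in (S.10), with coefficients in $[-1,1]$. Hence $\mathcal T$ has a decomposition (2) in which $A=B$ consists of the $d-1$ vectors $y$ and of $z^*$, all normalized. The change of basis is triangular with a single nontrivial row, so $\sigma_d(B\odot A)\succeq1$ and $\sigma_d(G)\succeq1$. The scaling ensures $\lambda_\ell\le1$ and $\|\Sigma\|_2\le1/2$, so (7) realizes $\mathcal T$. As $A$ has $m_2$ orthonormal columns, Condition 1 holds with $k=4m_1+1\le d^\eta$.

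*Rank-one matrices near $\mathcal S$.* Suppose the solution is unique. We claim that a rank-one matrix of unit norm within $\epsilon$ of $\mathcal S$ is within $O^*(\epsilon)$ of some $\pm a_\ell a_\ell^\top$. We may assume that $\epsilon$ is smaller than any prescribed negative power of $d$.

Take the eigenvector for the eigenvalue of largest modulus of the nearest element of $\mathcal S$. This shows that the matrix is within $3\epsilon$ of $\pm yy^\top$ for a unit vector $y=z+\sum_s\phi_sf_s$, where $z$ is supported on the coordinates $0,\ldots,3r$. By (S.10),
$$\phi_s\phi_{s'}=O^*(\epsilon)\ \ (s\ne s'),\qquad\phi_s\,\mathrm{dist}\{z,\mathrm{span}(\alpha_s,\beta_s)\}=O^*(\epsilon), \tag{S.11}$$
$$\mathrm{dist}\Big\{zz^\top-\sum_s\phi_s^2(\alpha_s\alpha_s^\top+\beta_s\beta_s^\top),\ \mathcal L\Big\}=O^*(\epsilon). \tag{S.12}$$
Every matrix in $\mathcal L$ has a constant diagonal.

First suppose $|\phi_s|\ge1/(10d)$ for some $s$. By (S.11), $y=\phi_sf_s+\mu\alpha_s+\mu'\beta_s+O^*(\epsilon)$ for some $\mu,\mu'$. If $s>m_1$, the claim follows. Otherwise compare the diagonal entries in (S.12) inside and outside the two supports. This gives $\mu^2=\phi_s^2+O^*(\epsilon)$, and the same for $\mu'$. So both coefficients are $\pm\phi_s+O^*(\epsilon)$, and the claim follows.

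Now suppose $|\phi_s|<1/(10d)$ for all $s$. Then $\sum_s\phi_s^2\le1/(100d)$, and some $z_i^2\ge0.99/d$. The diagonal of (S.12) gives $z_i^2\ge1/(2d)$ for all $i\in\{0,\ldots,3r\}$. Thus every distance in (S.11) is at least $(2d)^{-1/2}$, so every $\phi_s$ is $O^*(\epsilon)$. By (S.12), $z/z_0$ is within $O^*(\epsilon)$ of a sign vector. The square of this sign vector satisfies the integer equations defining $\mathcal L$ with error less than one, and hence exactly. It therefore equals $z^*$, which proves the claim.

*Condition 2.* Let $\theta'\in\Theta_d$ have matrices $A',B',G'$. Put $L=B\odot A$, $L'=B'\odot A'$ and $\epsilon=\|L'G'^\top-LG^\top\|_{\rm F}$. Since $\mathscr D(\theta',\theta)\le3$, we may again take $\epsilon$ to be small. Then $\sigma_d(L'G'^\top)\succeq1$. Both $L'$ and $G'$ have norm $\preceq1$, so $\sigma_d(L')\succeq1$ and $\sigma_d(G')\succeq1$.

Multiplying by $(G'^\top)^+$ shows that every column of $L'$ is within $O^*(\epsilon)$ of $\mathcal S$. By the claim, it is within $O^*(\epsilon)$ of a column of $L$, up to sign. Different columns are matched to different columns because $\sigma_d(L')\succeq1$. After a signed permutation, $L'=L+O^*(\epsilon)$, and hence $G'=G+O^*(\epsilon)$.

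This proves Condition 2(ii) with $\gamma=1$ and $\kappa=d^c$. Condition 2(i) follows because the true terms are separated by $\succeq1$. When $\epsilon=0$, the argument needs no bound on $G'$, so (2) is unique.

*Conclusion.* The nonzero entries of $z^*/|z^*|_2$ have modulus at least $d^{-1/2}>1/d$. An estimate of this column within $1/d$ therefore reveals the solution through its signs, and each returned column can be tested. This proves (i).

For (ii), replace a circuit $F(x)$ by the circuit that accepts $(x,y)$ when $(x,y)=0$, or when $y=1$ and $F(x)=1$. The new circuit has a known solution, and it has another if and only if $F$ is satisfiable. The known solution gives explicit rational matrices $A,B,G$. If there is no other solution, the decomposition is unique, as shown above. Any other solution gives a second decomposition of the same tensor. Proposition 1 applies with $K=1$, since $\Sigma(j)=\Sigma^j$ in (7), and completes the proof. $\Box$

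## D Proofs of auxiliary lemmas

### D.1 Proof of Lemma 1

Let $\max_\ell|x_\ell|=1$, and put $\mathcal T_\ell'=u_\ell\circ(\lambda_\ell v_\ell+\kappa^{-1}x_\ell e_1)\circ w_\ell$. Then $\rho=\kappa^{-1}$ and $\epsilon=\kappa^{-1}|(W\odot U)x|_2$. Condition 2(i) gives $|(W\odot U)x|_2\ge\kappa^{1-2\gamma}$. The other two products are treated in the same way.

Next change only two terms, to
$$\mathcal T_i'=u_i\circ v_i\circ(\lambda_iw_i+\kappa^{-1}w_j),\qquad\mathcal T_j'=(\lambda_ju_j\pm\kappa^{-1}u_i)\circ v_j\circ w_j .$$
Again $\rho=\kappa^{-1}$, while $\epsilon=\kappa^{-1}|v_i\pm v_j|_2$. Hence $|v_i\pm v_j|_2\ge\kappa^{1-2\gamma}$. $\Box$

### D.2 Proof of Lemma 2

Choose $r$ columns that span the largest volume. By Cramer's rule, the coefficients of any column in this basis are ratios of volumes, so they lie in $[-1,1]$. Clearly $My^{(j)}=0$. If $My=0$, then $y-\sum_{j\notin I}y_jy^{(j)}$ is a null vector supported on $I$, and hence is zero. $\Box$

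### D.3 Proof of Lemma 3

By the Bauer–Fike theorem and continuity, the disc of radius $\epsilon$ around each $D_{ii}$ contains exactly one eigenvalue $\mu$ of $D+E$. It is real, since nonreal eigenvalues come in conjugate pairs. A real unit left eigenvector $x$ satisfies $x^\top(D-\mu I)=-x^\top E$. So the part of $x$ outside coordinate $i$ has norm at most $2\epsilon/g\le1/4$. Thus $|x/x_i-e_i|_2\le4\epsilon/g$. Take the vectors $x/x_i$ as the rows of $S^{-1}$. $\Box$
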